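# Hierarchical Representations of Directed Networks: Enumeration and the Cost of Improving the Logarithmic Distortion Bound

Claude

*Autonomous unpublished manuscript*

***Abstract.*** Smith, Chowdhury and Mémoli approximate an $n$-point network by an ultranetwork, with a distortion bound of $\log_2(2n)$ times its ultranetwork constant. They also store symmetric ultranetworks losslessly as treegrams. We show how far these results can be improved for directed networks.

First, we count ultranetworks with $q$ possible weights. For fixed $q$, the leading exponent is the value of a finite optimization problem, which we solve for $q=3$. If $q\to\infty$ and $\log q=o(n)$, lossless storage takes $\binom n2(\log_2q-\kappa+o(1))$ bits, for a constant $1.36<\kappa<1.86$.

Second, consider the networks with nonnegative integer weights, ultranetwork constant at most $1$, and zero output. For fixed $0<\alpha<1$, the proportion with distortion at most $\alpha\log_2n$ is $\alpha^{(1+o(1))\binom n2}$. Almost all of them therefore attain the bound asymptotically.

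Third, suppose that the ultranetwork constant is at most $1$ and that no self-weight exceeds an incident weight. For fixed $K>1$, reducing the error to $\log_2(2n)/(2K)$ costs $(1+o(1))\binom n2\log_2\lceil K\rceil$ bits in the worst case, in addition to the output ultranetwork.

## I. Introduction

A network is a square matrix of weights, which need not be symmetric. Hierarchical methods summarize it by an *ultranetwork*, a matrix obeying the strong triangle inequality. The value of such a summary depends on its size and on how much it discards.

Smith, Chowdhury and Mémoli [1] study a method $\mathcal H$ that extends directed single linkage [4] to networks with self-weights. They prove a logarithmic distortion bound in the style of Gromov's tree approximation lemma [2], [3], and show that it is asymptotically tight on a family of snowflaked graph metrics. They also identify symmetric ultranetworks with treegrams, which are described by a tree and $O(n)$ numbers.

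Both the extremal example and the lossless representation in [1] are symmetric. This leaves three questions about directed networks. How small can a lossless representation of an ultranetwork be? Is logarithmic distortion confined to special examples? Can a short correction to the output reduce it?

We show that, when many weights are allowed, an ultranetwork needs half as many bits as an arbitrary matrix (Theorem 3). The same count shows that logarithmic distortion is typical among the integer networks of ultranetwork constant at most $1$ that $\mathcal H$ collapses to zero (Theorem 4). We then construct a cube of dimension $(1-o(1))\binom n2$ and side $(1-o(1))\log_2n$ on which $\mathcal H$ is constant and the ultranetwork constant is at most $1$. This cube gives the asymptotically exact cost of a correction (Theorem 6).

**Related work.** An ultranetwork with two possible weights is essentially a preorder, and Kleitman and Rothschild [5] proved that there are $2^{n^2/4+o(n^2)}$ of these. For a fixed number of weights, general theorems [6], [7] reduce enumeration to an extremal problem, without solving that problem. Metric spaces have been counted in [8], [9]. Our application needs the number of weights to grow with $n$, so we use a conditional entropy argument of the kind used in [9].

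The quadratic cost of storing directed distances is standard [10]. That argument does not give Theorem 6, where the decoder already knows the whole output ultranetwork. We also borrow Schulze's ranking by bottleneck paths [11], Motzkin–Straus symmetrization [12], and the greedy spanner [13].

## II. Networks and Ultranetworks

Throughout, $X=\{1,\dots,n\}$, $\log$ means $\log_2$, and $\|\cdot\|$ is the $\ell^\infty(X\times X)$ norm. A *network* is a function $\omega:X\times X\to\mathbb R$. Its *ultranetwork constant* is

$$\operatorname{ult}(\omega):=\max_{x,y,z\in X}\Big(\omega(x,z)-\max\big(\omega(x,y),\omega(y,z)\big)\Big),$$

and $\omega$ is an *ultranetwork* when this constant is zero.

Put $\overline\omega(x,y):=\max(\omega(x,x),\omega(x,y),\omega(y,y))$. The cost of a chain $x_0,\dots,x_r$, with $r\ge1$, is $\max_i\overline\omega(x_i,x_{i+1})$. The ultranetwork $\mathcal H(\omega)$ assigns to $(x,y)$ the least cost of a chain from $x$ to $y$.

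We call $\omega$ *reduced* if $\overline\omega=\omega$. Every nonnegative network with zero self-weights is reduced.

Repeatedly halving a chain with $r\le2^k$ steps gives

$$\omega(x_0,x_r)\le\max_i\omega(x_i,x_{i+1})+k\operatorname{ult}(\omega).\tag{1}$$

This yields the bound of [1, Theorem 5], which we use only for reduced networks:

$$0\le\omega-\mathcal H(\omega)\le\lceil\log n\rceil\operatorname{ult}(\omega)\le\log(2n)\operatorname{ult}(\omega).\tag{2}$$

Finally, write $\omega^*(x,y):=\max(\omega(x,y),\omega(y,x))$. This network is symmetric, and $\operatorname{ult}(\omega^*)\le\operatorname{ult}(\omega)$.

## III. Lossless Representation of Ultranetworks

The following observation extends treegrams to the directed setting. The order it provides is that of [11].

**Proposition 1.** *For every ultranetwork $\omega$ there is a linear order $\prec$ on $X$ such that $\omega(y,x)=\omega^*(x,y)$ whenever $x\prec y$. Hence $\omega$ is determined by the treegram of $\omega^*$, the order, and the $\binom n2$ weights $\omega(x,y)$ with $x\prec y$.*

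Every triangle constrains these forward weights. Nevertheless, we will see that the constraints save fewer than two bits per pair.

A *$q$-scheme* with $h$ layers consists of a probability vector $(p_1,\dots,p_h)$ and integers $0\le a_{ij}\le b_{ij}\le q-1$, for $i<j$, such that

$$b_{ik}\le\max(a_{ij},a_{jk})\qquad(i<j<k).\tag{3}$$

Its *value* is $2\sum_{i<j}p_ip_j\log(b_{ij}-a_{ij}+1)$. Let $\lambda_q$ be the supremum of the values of all $q$-schemes. Clearly $\lambda_q\le\log q$.

**Proposition 2.** *For $q\ge2$, the value $\lambda_q$ is attained with at most $2^{q-1}$ layers. Moreover,*

$$\lambda_2=\frac12,\qquad\lambda_3=\frac{4-\log3}{6-2\log3}=0.8533\ldots$$

Let $U(n,q)$ be the number of ultranetworks on $X$ with weights in $\{0,\dots,q-1\}$.

**Theorem 3.** *For fixed $q\ge2$, we have $\log U(n,q)=(\lambda_q+o(1))\binom n2$. The limit $\kappa:=\lim_{q\to\infty}(\log q-\lambda_q)$ exists, and*

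$$1.36<1+\tfrac14\log e\le\kappa\le2-\tfrac14\log\tfrac32<1.86.$$

*If $q=q(n)\to\infty$ and $\log q=o(n)$, then*

$$\log U(n,q)=\binom n2\big(\log q-\kappa+o(1)\big).$$

An arbitrary matrix takes $n^2\log q$ bits, and a treegram takes $O(n\log(nq))$. A directed ultranetwork takes one quarter of the bits of a matrix when $q=2$, and one half in the last regime of Theorem 3. In that regime, Proposition 1 is an asymptotically optimal representation.

## IV. Tightness of the Distortion Bound

In the extremal example of [1], all points merge at one level. We consider all integer networks with this behavior. Let $\mathcal F_n$ be the set of networks on $X$ with nonnegative integer weights, $\operatorname{ult}(\omega)\le1$, and $\mathcal H(\omega)=0$. Their self-weights vanish, so $\mathcal F_n$ is finite by (2).

**Theorem 4.** *We have $\log|\mathcal F_n|=\binom n2(\log\log n+1-\kappa+o(1))$. If $\omega$ is uniform in $\mathcal F_n$, then for each fixed $0<\alpha<1$,*

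$$\Pr\big(\|\omega-\mathcal H(\omega)\|\le\alpha\log n\big)=\alpha^{(1+o(1))\binom n2}.$$

*In particular, almost every member of $\mathcal F_n$ has distortion $(1+o(1))\log n$ and lies at distance at least $(\frac12-o(1))\log n$ from every ultranetwork.*

For a suitable nonconstant output, the discarded weights can even be chosen independently of each other.

**Proposition 5.** *Let $h\ge2$ and $n>4^h$ be integers. There are a reduced network $\omega_0$, a number $L\ge\log n-2h$, and a set $E$ of at least $\binom n2-\frac32\,2^{-h}n^2$ ordered pairs with the following property. Adding an arbitrary amount in $[0,L]$ to each weight in $E$ gives a reduced network $\omega$ with $\operatorname{ult}(\omega)\le1$ and $\mathcal H(\omega)=\mathcal H(\omega_0)$.*

Now suppose that an encoder sees a reduced network $\omega$ with $\operatorname{ult}(\omega)\le1$ and sends a message of fixed length. A decoder receives the message and the exact ultranetwork $\mathcal H(\omega)$. It must return a matrix within distance $t$ of $\omega$, and this matrix need not be an ultranetwork. Let $B(n,t)$ be the least number of bits that suffices for all such $\omega$. Any other known bound on $\operatorname{ult}(\omega)$ reduces to this case by scaling.

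By (2), adding $\frac12\log(2n)$ to every output weight achieves error $\frac12\log(2n)$ with no message.

**Theorem 6.** *Let $K>1$ be fixed, or let $K\to\infty$ with $K\le\frac14\log(2n)$. Then*

$$B\Big(n,\frac{\log(2n)}{2K}\Big)=(1+o(1))\binom n2\log\lceil K\rceil.$$

*Also, $B(n,t)\ge n^2/8-n/2$ whenever $0<t<\frac12\log n-2$. In contrast, for symmetric inputs and any integer $k\ge1$, error $(k+1)/2$ is achievable with $O(n^{1+2^{1-k}}\log n)$ bits.*

Thus any fixed error $t\ge2$ costs $(\frac12+o(1))n^2\log\log n$ bits for directed networks. For symmetric networks, $O(n\log n)$ bits already give error $O(\log\log n)$. The symmetric statement is a direct application of [13], included for comparison.

## V. Discussion

For directed networks, even a constant additive gain over $\frac12\log(2n)$ can require quadratically many extra bits. Continuous real parameters face the same obstruction. By the Borsuk–Ulam theorem, a continuous map from the cube of Proposition 5 to $\mathbb R^d$, with $d<|E|$, identifies two antipodal boundary points. These networks are at distance $L$, so any decoder errs by at least $L/2$ on one of them.

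We have not determined $\kappa$. It cancels from the probability in Theorem 4 and plays no role in Theorem 6. Theorem 4 concerns the uniform distribution on $\mathcal F_n$, and we make no claim about other random models.

## VI. Appendix

**Proposition 1** (restated)**.** *Every ultranetwork admits an order with $\omega(y,x)=\omega^*(x,y)$ for $x\prec y$.*

*Proof.* We prove slightly more, for later use. Suppose $\operatorname{ult}(\omega)\le\delta$. Let $D_k$ be the digraph with an arc $(x,y)$ whenever $\omega(x,y)<\omega(y,x)-k\delta$.

Then $D_k$ has no directed cycle of length at most $2^k$. Indeed, let $(x,y)$ be an arc of largest weight on such a cycle. Applying (1) to the rest of the cycle gives $\omega(y,x)\le\omega(x,y)+k\delta$, a contradiction.

When $\delta=0$, the digraph does not depend on $k$, so it is acyclic. Choose an order in which all its arcs point forward. □

**Proposition 2** (restated)**.** *At most $2^{q-1}$ layers are needed, $\lambda_2=\frac12$, and $\lambda_3=\frac{4-\log3}{6-2\log3}$.*

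*Proof.* If $a_{ij}=b_{ij}$, the value changes affinely as mass moves between layers $i$ and $j$. We can therefore empty and delete one of them without lowering the value. So we may assume that $a_{ij}<b_{ij}$ for all $i<j$.

We claim that $j-i\ge2^k$ implies $b_{ij}\le q-1-k$. This is clear for $k=0$. For $k\ge1$, choose $l$ with $l-i\ge2^{k-1}$ and $j-l\ge2^{k-1}$. By (3), $b_{ij}\le\max(b_{il},b_{lj})-1$, and the claim follows by induction.

Since every $b_{ij}$ is positive, there are at most $2^{q-1}$ layers. The supremum is attained by compactness. For $q=2$ it is $\max_p2p(1-p)=\frac12$.

Let $q=3$. Nonconsecutive layers must have the interval $[0,1]$. With three layers, (3) prevents both consecutive pairs from having the interval $[0,2]$. With four layers, $a_{13}=a_{24}=0$ and $b_{14}=1$ force $a_{12}=a_{34}=1$. In every case, at most one pair has three available weights and all the others have two.

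This pattern occurs with four layers: use $[1,2]$ for the pairs $12$ and $34$, use $[0,2]$ for $23$, and use $[0,1]$ elsewhere. Hence

$$\lambda_3=\max_p\Big(1-\sum_{i=1}^4p_i^2+2(\log3-1)p_2p_3\Big).$$

For fixed $v=p_2+p_3$, the best choice has $p_1=p_4$ and $p_2=p_3$. With $\beta=2-\log3$, the expression becomes $1-\frac12((1-v)^2+\beta v^2)$. Its maximum is $1-\beta/(2+2\beta)$, as required. □

**From networks to boxes.** For $\delta\in\{0,1\}$, let $\mathcal C_\delta(n,q)$ be the set of networks on $X$ with weights in $\{0,\dots,q-1\}$, zero self-weights, and ultranetwork constant at most $\delta$.

A *$\delta$-box* on $m$ points consists of integers $0\le a(x,y)\le b(x,y)\le q-1$, for $x\ne y$, such that

$$b(x,z)\le\max(a(x,y),a(y,z))+\delta\qquad(x,y,z\text{ distinct}).$$

We extend $a$ and $b$ by zero on the diagonal, so that $\operatorname{ult}(a)\le\delta$. The *size* of the box is $\sum_{x\ne y}\log(b(x,y)-a(x,y)+1)$.

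**Lemma 7.** *Suppose that $q\ge2$ and $m\ge3$ are both $n^{o(1)}$. Then some $\delta$-box on $m$ points satisfies*

$$\frac{\mathrm{size}}{\binom m2}\ge\frac{\log|\mathcal C_\delta(n,q)|}{\binom n2}-o(1).$$

*Proof.* Let $\omega$ be uniform in $\mathcal C_\delta(n,q)$. Its law is invariant under relabeling. Let $W_{xy}$ record the two weights between $x$ and $y$, and let $Z_r$ record all weights with an endpoint in $\{1,\dots,r\}$. Writing $H$ for Shannon entropy, put

$$e_r:=H(W_{xy}\mid Z_r)\qquad(x,y>r,\ x\ne y).$$

This does not depend on $x,y$, is nonincreasing in $r$, and lies in $[0,2\log q]$. So some $r<\lfloor\sqrt n\rfloor$ satisfies

$$e_r-e_{r+1}\le\varepsilon:=\frac{2\log q}{\lfloor\sqrt n\rfloor}.$$

Fix this $r$ and write $Z=Z_r$. Subadditivity of entropy gives

$$\log|\mathcal C_\delta(n,q)|\le2rn\log q+\binom n2e_r=\binom n2(e_r+o(1)).\tag{4}$$

Let $x,y,z>r$ be distinct. By relabeling, conditioning on $Z$ and on all weights at one further point leaves entropy $e_{r+1}$ in each remaining pair. Therefore

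$$H(W_{xz}\mid Z,W_{yz})\ge e_{r+1},\qquad H(W_{xy}\mid Z,W_{xz},W_{yz})\ge e_{r+1}.$$

Let $P_Z$ be the conditional law of $(W_{xy},W_{xz},W_{yz})$ given $Z$, and let $Q_Z$ be the product of its three marginals. By the chain rule, their relative entropy satisfies

$$\mathbb E\,D(P_Z\|Q_Z)\le3e_r-(e_r+2e_{r+1})\le2\varepsilon.$$

Let $V$ be the set of configurations on $\{x,y,z\}$ with ultranetwork constant at most $\delta$. Since $P_Z(V)=1$, we have $D(P_Z\|Q_Z)\ge-\log Q_Z(V)\ge Q_Z(V^c)$. Thus $\mathbb E\,Q_Z(V^c)\le2\varepsilon$.

Put $\eta=n^{-1/10}$. Let $S_{xy}$ be the list of values of $W_{xy}$ whose conditional probability given $Z$ is at least $\eta$. The other values have total probability at most $q^2\eta=n^{-1/10+o(1)}$. So for large $n$ the lists are nonempty, and

$$e_r\le\mathbb E\log|S_{xy}|+o(1).\tag{5}$$

Call a triple *bad* if some choice from its three lists lies outside $V$. In that case $Q_Z(V^c)\ge\eta^3$. By Markov's inequality, a given triple is bad with probability at most $2\varepsilon/\eta^3$.

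Fix $m$ points greater than $r$. They contain a bad triple with probability at most $2m^3\varepsilon/\eta^3=n^{-1/5+o(1)}$. This event contributes $o(1)$ to the expectation in (5). Hence, for some value of $Z$, there is no bad triple and the average of $\log|S_{xy}|$ over these points is at least $e_r-o(1)$.

Let $a(x,y)$ and $b(x,y)$ be the least and greatest weights from $x$ to $y$ occurring in $S_{xy}$. The box inequality involves one weight from each of three different lists, so it holds. The size of this box is at least $\sum_{\{x,y\}}\log|S_{xy}|$. Now apply (4). □

For each unordered pair in a box, call the direction with the larger value of $a$ *high* and the other direction *low*. Ties may be broken arbitrarily.

**Lemma 8.** *The high directions of a $\delta$-box on $m$ points contribute at most $\delta\binom m2+m\log q$ to its size. The total size of a $0$-box is at most $\binom m2\lambda_q+m\log q$.*

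*Proof.* The symmetrizations $(a^*,b^*)$ also form a $\delta$-box. Put $w=b^*-a^*$. A high direction satisfies $b-a\le w$.

Take two pairs sharing a point, labeled so that $a^*(x,y)\le a^*(y,z)=:c$. Then

$$b^*(x,z)\le c+\delta,\qquad b^*(y,z)\le\max(c,a^*(x,z))+\delta\le c+2\delta.\tag{6}$$

It follows that the pairs with $w>2\delta$ form a matching.

Suppose $\delta=0$. The high directions then contribute at most $\frac m2\log q$. Order the points by applying Proposition 1 to $a$, and take the backward directions to be high. The forward intervals, with uniform $p$, form a $q$-scheme. They therefore contribute at most $\frac{m^2}2\lambda_q\le\binom m2\lambda_q+\frac m2\log q$. This proves both claims for $\delta=0$.

Suppose $\delta=1$. Let $G$ be the graph of pairs with $w\ge2$, with $f$ edges and degrees $d(x)$. If $xy$ and $yz$ are both edges, then (6) forces $a^*(x,z)=b^*(x,z)=c+1$. So $w$ vanishes on every pair with a common neighbor in $G$.

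A nonisolated point $x$ shares a neighbor with at least $d(x)^{-1}\sum_{y\sim x}d(y)-1$ other points. Summing over $x$, the number of pairs with $w=0$ is at least

$$\frac12\sum_{xy\in G}\Big(\frac{d(x)}{d(y)}+\frac{d(y)}{d(x)}\Big)-\frac m2\ge f-\frac m2.$$

At most $m/2$ pairs have $w>2$. Consequently,

$$\sum_{\{x,y\}}\log(w+1)\le\binom m2-\Big(f-\frac m2\Big)+f(\log3-1)+\frac m2\log q\le\binom m2+m\log q.\qquad\square$$

**Theorem 3** (restated)**.** *The ratio $\log U(n,q)/\binom n2$ equals $\lambda_q+o(1)$ for fixed $q$. It equals $\log q-\kappa+o(1)$ if $q\to\infty$ and $\log q=o(n)$. Here $1+\frac14\log e\le\kappa\le2-\frac14\log\frac32$.*

*Proof.* Take an optimal scheme, and assign each point an independent layer with law $p$. For $i<j$, choose each weight from layer $i$ to layer $j$ freely among the integers in $[a_{ij},b_{ij}]$. Set all other off-diagonal weights to $q-1$, and all self-weights to zero. By (3), every choice is an ultranetwork. The expected logarithm of the number of choices is $\binom n2\lambda_q$. Thus, for all $n$ and $q$,

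$$\log U(n,q)\ge\binom n2\lambda_q.\tag{7}$$

Setting self-weights to zero shows that $U(n,q)\le q^n|\mathcal C_0(n,q)|$. For fixed $q$, Lemmas 7 and 8 with $m=\lceil\log n\rceil$ give the matching upper bound.

Next fix $q_0\ge2$, and put $k=\lceil q/q_0\rceil$. If $\omega$ is an ultranetwork with $q$ possible weights, then $\lfloor\omega/k\rfloor$ is one with $q_0$ possible weights. By Proposition 1, we can recover $\omega$ from $\lfloor\omega/k\rfloor$, the network $\omega^*$, an order, and the forward weights modulo $k$. A symmetric ultranetwork is determined by its diagonal and a weighted minimum spanning tree, so there are at most $n^{n-2}q^{2n-1}$ choices for $\omega^*$. Hence

$$U(n,q)\le U(n,q_0)\,\lceil q/q_0\rceil^{\binom n2}(nq)^{2n}.\tag{8}$$

Letting $n\to\infty$ gives $\lambda_q\le\lambda_{q_0}+\log\lceil q/q_0\rceil$. Therefore

$$\liminf_{q\to\infty}(\log q-\lambda_q)\ge\log q_0-\lambda_{q_0}$$

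for every $q_0$. So $\log q-\lambda_q$ converges to its supremum $\kappa$, which is finite by the next step. The formula for growing $q$ follows from (7) and (8), by letting $n\to\infty$ and then $q_0\to\infty$.

*An example bounding $\kappa$ from above.* Let $q=2^s+1$. Use the layers $0,\dots,2^s-1$, with uniform $p$. For $i<j$ and $0\le k\le s$, put

$$d_k(i,j)=\lfloor j/2^{s-k}\rfloor-\lfloor i/2^{s-k}\rfloor.$$

This is nondecreasing in $k$, starts at $0$, and has $1$ as its first positive value. Let $\sigma_{ij}$ and $\tau_{ij}$ be the first and last $k$ with $d_k(i,j)=1$. With $c_k=2^s-2^{s-k}$, define

$$a_{ij}=c_{\sigma_{ij}-1},\qquad b_{ij}=c_{\tau_{ij}}.$$

If $i<l<j$ and $k=\max(\sigma_{il},\sigma_{lj})$, then $d_k(i,j)\ge2$. Thus $\tau_{ij}\le k-1$, which proves (3).

Two independent layers have $\sigma=k$ with probability $2^{-k}$, and then $b-a\ge2^{s-k}$. Given $\sigma=k<s$, we have $\tau>k$ with probability $\frac14$, and then $b-a\ge\frac32\,2^{s-k}$. The value of the scheme is therefore at least

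$$\sum_{k=1}^s2^{-k}(s-k)+\frac14(1-2^{1-s})\log\frac32=s-2+\frac14\log\frac32+o(1).$$

This gives $\kappa\le2-\frac14\log\frac32$.

*Bounding $\kappa$ from below.* Take any scheme with positive masses. Extend $a$ and $b$ symmetrically, with $a_{ii}=b_{ii}=q-1$. Let $A$ and $A+\ell$ be their values at two independent random layers, so that the value of the scheme is $\mathbb E\log(\ell+1)$. Put

$$I_t=\Pr(A>t),\qquad C_t=\Pr(A\le t<A+\ell).$$

We claim that $C_t\le\min(\frac12,2I_t)$ for $t=0,\dots,q-2$.

Draw an arc $i\to j$ when $i<j$ and $a_{ij}\le t<b_{ij}$. Then $C_t=2\sum_{i\to j}p_ip_j$. By (3), the underlying graph is triangle-free. For such a graph, $\sum_{i\to j}p_ip_j\le\frac14$ by [12], so $C_t\le\frac12$.

By (3), any two out-neighbors of a layer have $a>t$, and so do any two in-neighbors. Let $d^+(i)$ and $d^-(i)$ be the masses of these two neighborhoods of $i$, and let $g(i)$ be the mass of $\{l:a_{il}>t\}$. For each arc $i\to j$ we get $g(j)\ge d^+(i)$ and $g(i)\ge d^-(j)$. Since $I_t=\sum_ip_ig(i)$, averaging over neighbors gives

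$$I_t\ge\sum_{i\to j}p_ip_j\frac{d^+(i)}{d^-(j)},\qquad I_t\ge\sum_{i\to j}p_ip_j\frac{d^-(j)}{d^+(i)}.$$

Adding these inequalities gives $2I_t\ge C_t$, and proves the claim.

Fix $\varepsilon>0$, and put $R=\varepsilon+\min(\frac12,2I_A)$. Since $I_t$ is nonincreasing, $R\ge\varepsilon+C_t$ whenever $A\le t$. Thus

$$\mathbb E\,\frac{\ell+1}{R}\le\sum_{t=0}^{q-2}\frac{C_t}{\varepsilon+C_t}+\frac1\varepsilon\le q+\frac1\varepsilon.$$

The variable $I_A$ is stochastically dominated by a uniform variable on $[0,1]$. By Jensen's inequality,

$$\mathbb E\log(\ell+1)\le\log\Big(q+\frac1\varepsilon\Big)+\int_0^1\log\big(\varepsilon+\min(\tfrac12,2v)\big)\,dv.$$

Let $q\to\infty$ and then $\varepsilon\to0$. The integral tends to $-1-\frac14\log e$, so $\kappa\ge1+\frac14\log e$. □

**Theorem 4** (restated)**.** *We have $\log|\mathcal F_n|=\binom n2(\log\log n+1-\kappa+o(1))$. For fixed $0<\alpha<1$, the proportion of $\mathcal F_n$ with distortion at most $\alpha\log n$ is $\alpha^{(1+o(1))\binom n2}$.*

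*Proof.* The distortion of a member of $\mathcal F_n$ is its largest weight. For an integer $L$, let $F(n,L)$ count the members whose weights are at most $L$. We claim that if $L\to\infty$ and $L\le\lceil\log n\rceil$, then

$$\log F(n,L)\le\binom n2(\log L+1-\kappa+o(1)),\tag{9}$$

and that equality holds if also $2^L\le n/\log n$.

Put $m=q=L+1$, and take any $1$-box $(a,b)$ on $m$ points. Set $c=\lceil\log m\rceil+1$, and define

$$a'=\mathcal H(a),\qquad b'=\max(a',b-c).$$

By (2), $a-c+1\le a'\le a$. For distinct $x,y,z$, it follows that

$$b(x,z)-c\le\max(a'(x,y),a'(y,z)).$$

Since $a'$ is an ultranetwork, $(a',b')$ is a $0$-box.

For each low direction of the original box, put $v=\log(b'-a'+1)\in[0,\log q]$. Then $b-a+1\le2^v+c$. By Lemma 8 and Theorem 3, the average of $v$ over these $\binom m2$ directions is at most $\log q-\kappa+o(1)$.

The function $v\mapsto\log(2^v+c)$ is convex, so it lies below its chord:

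$$\log(2^v+c)\le\log(q+c)-\theta(\log q-v),\qquad\theta=\frac{\log(q+c)-\log(1+c)}{\log q}.$$

Here $\theta\to1$, because $c=O(\log q)$. The low directions therefore contribute at most $\binom m2(\log q-\kappa+o(1))$ to the size of $(a,b)$. By Lemma 8, the high directions contribute at most $\binom m2(1+o(1))$. Since $F(n,L)\le|\mathcal C_1(n,q)|$, Lemma 7 gives (9).

*Attaining the bound.* Suppose $r:=2^L\le n/\log n$. Choose $Y\subset X$ with $n-r+1$ points. The construction for (7) gives at least $2^{\lambda_L\binom{|Y|}2}$ ultranetworks on $Y$ with weights at most $L-1$ and a common assignment of layers. In an order refining these layers, all backward weights equal $L-1$.

Raise any subset of the backward weights by $1$. Each resulting network lies between an ultranetwork and that ultranetwork plus $1$, so its ultranetwork constant is at most $1$. We obtain at least $2^{(\lambda_L+1)\binom{|Y|}2}$ distinct networks on $Y$.

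We extend each of them to a member of $\mathcal F_n$. Place all of $Y$ at position $0$ of the directed cycle $\mathbb Z/r\mathbb Z$, and place one remaining point at each other position. For points at different positions, put $\omega(x,y)=\lceil\log d(x,y)\rceil$, where $d(x,y)\in\{1,\dots,r-1\}$ is the forward distance. All self-weights are zero.

Consider distinct $x,y,z$, not all in $Y$. If $x,y\in Y$, then $\omega(x,z)=\omega(y,z)$. If $y,z\in Y$, then $\omega(x,z)=\omega(x,y)$. In the remaining cases,

$$\omega(x,z)\le\big\lceil\log\big(d(x,y)+d(y,z)\big)\big\rceil\le\max(\omega(x,y),\omega(y,z))+1.$$

The first inequality also covers $x,z\in Y$, since the two distances then sum to $2^L$. Thus $\operatorname{ult}(\omega)\le1$.

Steps to the next position have weight zero, and they connect every point to every other. So $\mathcal H(\omega)=0$. Since $\binom{|Y|}2=(1-O(1/\log n))\binom n2$ and $\lambda_L=\log L-\kappa+o(1)=O(\log\log n)$, equality holds in (9).

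*Conclusion.* By (2), $|\mathcal F_n|=F(n,\lceil\log n\rceil)$. Apply the upper bound at this value of $L$, and the lower bound at $L=\lfloor\log n-\log\log n\rfloor$. This gives the formula for $|\mathcal F_n|$. Taking $L=\lfloor\alpha\log n\rfloor$ and subtracting, we obtain

$$\log\frac{F(n,L)}{|\mathcal F_n|}=\binom n2(\log\alpha+o(1)).$$

Finally, suppose that an ultranetwork $u$ lies within $t$ of some $\omega\in\mathcal F_n$. Applying (1) to $u$ along the zero-weight chains of $\omega$ gives $u\le t$ everywhere. Hence $\|\omega\|\le2t$, which proves the assertion about distance from every ultranetwork. □

**Proposition 5** (restated)**.** *For $h\ge2$ and $n>4^h$, the map $\mathcal H$ is constant on a cube of reduced networks with $\operatorname{ult}\le1$, of side at least $\log n-2h$ and dimension at least $\binom n2-\frac32\,2^{-h}n^2$.*

*Proof.* Put $r=\lceil n/4^h\rceil\ge2$ and $L=\log r$. Take a complete binary tree of depth $h$. Give each internal node an ordered list of $r-1$ *connecting points*, and distribute the remaining points as evenly as possible among the leaves. Order $X$ recursively: first the left subtree, then the connecting points, then the right subtree.

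Self-weights are zero. Backward pairs, and pairs of distinct points in one leaf, have weight $hL$.

For any other pair $x\prec y$, let $\nu$ be the deepest node whose subtree contains both points, and let $j<h$ be its depth. Define a position $\pi$ to be $0$ on the left subtree of $\nu$, to be $1,\dots,r-1$ on its connecting points, and to be $r$ on its right subtree. If $\pi(x)=0$ and $\pi(y)=r$, put $(x,y)$ in $E$ and allow any weight in $[jL,(j+1)L]$. Otherwise set

$$\omega(x,y)=jL+\log(\pi(y)-\pi(x)).$$

The network $\omega_0$ takes the lower endpoint on every pair in $E$.

All weights lie in $[0,hL]$. To bound $\operatorname{ult}(\omega)$, it therefore suffices to consider $x\prec y\prec z$ with $x$ and $z$ not in the same leaf. Let $\nu$, $j$ and $\pi$ belong to the pair $(x,z)$. The point $y$ also lies in the subtree of $\nu$.

If $\pi(x)=\pi(y)$, then both points lie in the left subtree, so $\omega(x,y)\ge(j+1)L\ge\omega(x,z)$. The case $\pi(y)=\pi(z)$ is analogous. Otherwise $y$ is a connecting point of $\nu$, and

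$$\omega(x,z)\le jL+\log(\pi(z)-\pi(x))\le\max(\omega(x,y),\omega(y,z))+1.$$

Thus $\operatorname{ult}(\omega)\le1$.

In any chain, a step in $E$ can be replaced by the path through the connecting points of its node. The new steps lie outside $E$ and have weight $jL$, so the cost does not increase. Hence $\mathcal H(\omega)$ does not depend on the weights in $E$.

There are at most $2^{-h}n$ connecting points, and they lie in at most $2^{-h}n^2$ unordered pairs. At most $2^{-h-1}n^2$ unordered pairs lie within leaves. Every other pair, directed forward, belongs to $E$. □

**Theorem 6** (restated)**.** *For fixed $K>1$, or for $K\to\infty$ with $K\le\frac14\log(2n)$, error $\log(2n)/(2K)$ costs $(1+o(1))\binom n2\log\lceil K\rceil$ bits. Positive error below $\frac12\log n-2$ costs at least $n^2/8-n/2$ bits. For symmetric inputs, error $(k+1)/2$ costs $O(n^{1+2^{1-k}}\log n)$ bits.*

*Proof.* Write $u=\mathcal H(\omega)$. We first encode $\omega^*$.

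Fix $k\ge1$, and process the unordered pairs in nondecreasing order of $\omega^*$. Keep a pair unless its endpoints are already joined by a path of at most $2^k$ kept edges. The resulting graph has no cycle of length at most $2^k$. By the Moore bound, a graph with no cycle of length at most $2g$ has at most $n^{1+1/g}+n$ edges. So $O(n^{1+2^{1-k}})$ edges are kept.

For each kept edge, send its endpoints and the integer part of $\omega^*-u^*$. By (2), this takes $O(\log n)$ bits per edge. It gives the decoder a lower estimate of the edge's weight with error less than $1$.

For $x\ne y$, let $s(x,y)$ be the minimum, over paths of at most $2^k$ kept edges from $x$ to $y$, of the largest estimate on the path. The greedy rule and (1) give

$$s(x,y)\le\omega^*(x,y)\le s(x,y)+k+1.\tag{10}$$

The self-weights can be read from $u$. Taking midpoints in (10) proves the symmetric statement.

For directed inputs, put $t=\log(2n)/(2K)$ and send this description with $k=2$. It takes $o(n^2)$ bits and locates $\omega^*$ in $[s,s+3]$. Divide each interval $[u(x,y),u(x,y)+\log(2n)]$ into $\lceil K\rceil$ equal cells. By (2), the index of a cell determines $\omega(x,y)$ to within $t$.

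Suppose $K\to\infty$, with $t\ge2$. For each unordered pair, send one bit naming a direction that attains $\omega^*$, together with the cell of the opposite direction. Encoding the cells jointly, this takes $\binom n2(1+\log\lceil K\rceil)+O(1)$ further bits, as required.

Suppose instead that $K$ is fixed. We must now avoid the extra bit per pair. Put $j=\lfloor t\rfloor$ and $r=2^j$. The digraph $D_j$ from the proof of Proposition 1, with $\delta=1$, has no directed cycle of length at most $r$. Such digraphs are nearly acyclic; see [14] for sharp estimates. The following weaker argument is enough.

Every nonempty induced subgraph has a vertex of out-degree at most $n\ln r/(r-1)$. Otherwise, sample $r$ of its vertices independently and uniformly. Each has probability less than $1/r$ of having no out-neighbor among the others. So in some sample every vertex has an out-neighbor, which yields a directed cycle of length at most $r$.

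Repeatedly remove such a vertex and place it after all those remaining. In the resulting order, at most $n^2\ln r/(r-1)$ arcs point backward. Since $r\ge\frac12n^{1/(2K)}$, we can send the order, these arcs, and their cells with $o(n^2)$ bits.

For any other backward pair $(y,x)$, the definition of $D_j$ gives

$$s(x,y)-j\le\omega(y,x)\le s(x,y)+3.$$

The midpoint has error at most $(j+3)/2\le t$ for large $n$. It remains to send the cells of the forward pairs, which takes $\binom n2\log\lceil K\rceil+O(1)$ bits.

*The matching lower bound.* Take the cube of Proposition 5, and suppose $J:=\lceil L/(2t)\rceil\ge2$. The interval $[0,L]$ contains $J$ points at mutual distances greater than $2t$. So the cube contains $J^{|E|}$ networks at mutual distances greater than $2t$. They all have the same output and therefore need different messages. Hence

$$B(n,t)\ge|E|\log\lceil L/(2t)\rceil.$$

With $h=\lceil\log\log n\rceil$, we have $|E|=(1-o(1))\binom n2$ and $L/(2t)=(1-o(1))K$. For fixed $K$, this gives $J\ge\lceil K\rceil$ for large $n$. For $K\to\infty$, it gives $\log J=(1+o(1))\log\lceil K\rceil$.

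Finally, if $0<t<\frac12\log n-2$, then $n>16$ and we may take $h=2$. Then $L>2t$ and $|E|\ge n^2/8-n/2$, which proves the remaining bound. □

## References

[1] Z. Smith, S. Chowdhury, and F. Mémoli, "Hierarchical representations of network data with optimal distortion bounds," in *50th Asilomar Conference on Signals, Systems and Computers*, 2016.

[2] M. Gromov, "Hyperbolic groups," in *Essays in Group Theory*, Springer, 1987.

[3] S. Chowdhury, F. Mémoli, and Z. Smith, "Improved error bounds for tree representations of metric spaces," in *Advances in Neural Information Processing Systems 29*, 2016.

[4] G. Carlsson, F. Mémoli, A. Ribeiro, and S. Segarra, "Hierarchical quasi-clustering methods for asymmetric networks," in *International Conference on Machine Learning*, 2014.

[5] D. Kleitman and B. Rothschild, "The number of finite topologies," *Proc. Amer. Math. Soc.*, vol. 25, 1970.

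[6] C. Terry, "Structure and enumeration theorems for hereditary properties in finite relational languages," *Ann. Pure Appl. Logic*, vol. 169, 2018.

[7] V. Falgas-Ravry, K. O'Connell, and A. Uzzell, "Multicolor containers, extremal entropy, and counting," *Random Structures & Algorithms*, vol. 54, 2019.

[8] D. Mubayi and C. Terry, "Discrete metric spaces: structure, enumeration, and 0-1 laws," *J. Symbolic Logic*, vol. 84, 2019.

[9] G. Kozma, T. Meyerovitch, R. Peled, and W. Samotij, "What does a typical metric space look like?" *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 60, 2024.

[10] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, vol. 52, 2005.

[11] M. Schulze, "A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method," *Social Choice and Welfare*, vol. 36, 2011.

[12] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

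[13] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, vol. 9, 1993.

[14] J. Fox, P. Keevash, and B. Sudakov, "Directed graphs without short cycles," *Combin. Probab. Comput.*, vol. 19, 2010.
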